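# Multilevel DRAG: Near-Minimax Rates in the Number of Atoms for Semi-Discrete Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic solvers for semi-discrete Optimal Transport (OT), such as DRAG, estimate the potential with squared error $\mathcal O(1/t)$ from $t$ samples of a Hölder source density. The constant depends on the number $M$ of target atoms, and the existing analysis gives an asymptotic bound of order $M/t$ in $L^2$ of the target. We determine the correct dependence on $M$ up to logarithms. We introduce M-DRAG, a one-pass multilevel variant of DRAG with the same $\mathcal O(dM)$ memory and cost per sample. For uniform weights and every $t\gtrsim M\log^4M$, its squared potential error and its cost error are $\mathcal O(M^{1-2/d}\log^3M/t)$ in dimension $d\ge3$, and $\mathcal O(\log^6M/t)$ when $d\le2$. The density need not be continuous, and the constants depend neither on $d$ nor on the positions of the atoms. We prove a lower bound of order $M^{1-2/d}/(t\log^4M)$ for all estimators, and corresponding upper and lower bounds for the OT map.

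## 1 Introduction

Semi-discrete OT moves a continuous source $\mu$ onto a known target $\nu$ with $M$ atoms. When $\mu$ is accessed through samples, the usual solvers run stochastic gradient steps on the semi-dual problem [12, 2]. The target is often a data set or a fine discretization. The dependence of the error on $M$ then matters as much as its dependence on the sample size $t$.

**Related works.** Genans, Godichon-Baggioni, Vialard and Wintenberger [10] introduced DRAG, an averaged stochastic gradient method with entropic regularization $t^{-a}$. For an $\alpha$-Hölder density, their main result (Theorem 2) bounds the mean squared error of the potential by $\mathcal O(t^{-\min\{1,2a+2a\alpha'\}})$, where $a<1/3$ and $\alpha'<\alpha$. This reaches $1/t$ when $\alpha>1/2$, with an unspecified dependence on $\nu$.

The strongest online guarantee we know is in their companion paper [11, Theorem 4.5], which also treats other costs and unbounded sources. For Hölder densities it gives a squared Euclidean error $\lambda^{-2}/t+o(1/t)$, where $\lambda$ is the spectral gap of the Hessian. For uniform weights, the estimate $\lambda\gtrsim1/M$ of [7] turns this into $\mathcal O(M/t)$ in $L^2(\nu)$, after an unquantified time. Without Hölder continuity, [11] obtains $t^{-b}$ with $b<1$, or $1/t$ if a non-explicit curvature constant is known.

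Among batch methods, map estimators are analyzed in [25, 5] and empirical potentials in [13]. Sharp stability of potentials with respect to the target is proved in [18]. Hierarchies on the target are a well-established way to speed up semi-discrete solvers [21, 16], but we know of no minimax guarantee for them.

**Contributions.** We prove a finite-time $1/t$ bound for a one-pass algorithm, with no continuity assumption and no curvature constant to tune (Theorem 1). Up to logarithms, it replaces the factor $M$ by $M^{1-2/d}$, and it removes this factor in the plane. We then show that the exponent $1-2/d$ is optimal for both the potential and the cost (Theorem 2). The main new tool is a Poincaré-type inequality along nearly optimal plans (Lemma 2). It shows that the algorithm can learn a good multilevel preconditioner from its own assignments.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $[M]=\{1,\dots,M\}$, and $|A|$ for the length of an interval. For $\nu=\sum_jw_j\delta_{y_j}$ and $v\in\mathbb R^M$, let
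$$\|v\|_\nu^2=\min_{a\in\mathbb R}\sum_jw_j(v_j-a)^2.$$
For uniform weights, this is $1/M$ times the squared norm used in [10, 11]. Below, $\lesssim$ hides a constant depending only on the number $\kappa$ of Assumption 1.

## 2 Stochastic Approximation for Semi-Discrete Optimal Transport

### 2.1 The semi-dual problem

Let $c(x,y)=\frac12\|x-y\|^2$. For $g\in\mathbb R^M$, set
$$g^c(x)=\min_j\{c(x,y_j)-g_j\},\qquad h(x,g)=-g^c(x)-\langle w,g\rangle,\qquad H(g)=\int h(x,g)\,d\mu(x).$$
The slack $D_g(x,j)=c(x,y_j)-g_j-g^c(x)$ is nonnegative and vanishes exactly on the Laguerre cell $\mathbb L_j(g)$. Let $J_g(x)$ be the smallest $j$ with $x\in\mathbb L_j(g)$, and let $T_g(x)=y_{J_g(x)}$.

Fix a minimizer $g^*$ of $H$, and write $D,J,T$ for the corresponding objects. Then $\mu(J=j)=w_j$ and $T$ is the OT map. The cost error is
$$\mathcal E(g):=H(g)-H(g^*)=\int r_g\,d\mu,\qquad r_g(x):=D_g(x,J(x))\ge0.\tag{1}$$

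### 2.2 Regularized stochastic gradients

Let $\chi=\chi^\varepsilon(x,g)$ be the probability vector with $\chi_j\propto w_je^{-D_g(x,j)/\varepsilon}$. For $\varepsilon=0$, it is the indicator of $J_g(x)$. DRAG uses the stochastic gradient $\chi-w$. For every $g'\in\mathbb R^M$,
$$h(x,g)-h(x,g')+\sum_j\chi_jD_{g'}(x,j)\le\langle\chi-w,g-g'\rangle+\varepsilon\ln(1/w_{\min}).\tag{2}$$
Indeed, the left side minus the inner product equals $\sum_j\chi_jD_g(x,j)$. This is zero if $\varepsilon=0$. Otherwise it equals $-\varepsilon\,\mathrm{KL}(\chi|w)-\varepsilon\ln\sum_jw_je^{-D_g(x,j)/\varepsilon}$, and the last sum is at least $w_{\min}$.

## 3 M-DRAG: Multilevel Decreasing Regularization Averaged Gradient

### 3.1 Setting

**Assumption 1.** The source $\mu$ is supported in $B(0,R)\subset\mathbb R^d$. Its density $f$ satisfies $\varrho\le f\le\kappa\varrho$ for some log-concave function $\varrho:\mathbb R^d\to[0,\infty)$. The target has $M\ge2$ distinct atoms in $B(0,R)$, with positive weights.

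This covers every measurable density bounded above and below on a convex body. The analysis of [10] works in that framework through [7], and also requires Hölder continuity and uniform weights.

Define
$$N=\frac1{w_{\min}},\qquad L=\lceil\log_2N\rceil,\qquad s_l=\begin{cases}\min(2^l,M)^{1-2/d}&\text{if }d\ge3,\\ L&\text{if }d\le2,\end{cases}\qquad S=\Big(\sum_{l=0}^L\sqrt{s_l}\Big)^2.$$
Then $S\lesssim M^{1-2/d}(1+\log(N/M))^2$ for $d\ge3$, and $S\lesssim L^3$ for $d\le2$. In all cases $1\le S\lesssim N$.

Let $\mathcal C=\{g:\max_jg_j-\min_jg_j\le2R^2\}$ and $\mathrm{Clip}(g)_j=\max(g_j,\max_ig_i-2R^2)$. Since $0\le c\le2R^2$ on the ball, three facts follow.

- $g^*\in\mathcal C$, because every optimal cell meets the ball.
- Clipping maps into $\mathcal C$ and preserves $g^c$ on the ball, so it does not increase $H$.
- On the ball, $h(x,g)\ge-2R^2$ for every $g$, and $h(x,g)\le2R^2$ for $g\in\mathcal C$.

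### 3.2 M-DRAG: an algorithm that learns its own hierarchy

Given an ordering $\sigma$ of the atoms, cut $[0,1)$ into consecutive half-open intervals $I_j$ of lengths $w_j$, in that order. Let $\mathcal A_\sigma$ consist of the $I_j$, together with both halves of each dyadic interval of length greater than $2^{-L}$ that meets at least two of the $I_j$. This family has at most $5N$ members, each of length at least $1/(2N)$. For $A\in\mathcal A_\sigma$ and $v\in\mathbb R^M$, set
$$(e_A)_j=\frac{|A\cap I_j|}{w_j|A|^{1/2}},\qquad \|v\|_\sigma=\min\Big\{\sum_A|a_A|:\ v-\sum_Aa_Ae_A\in\mathbb R\mathbf 1_M\Big\}.$$

The ordering is learned by sorting points of $[-2R,2R]^d$ in *Z-order*, the lexicographic order of interleaved binary digits. In this order, the points of each dyadic subcube are consecutive.

> **Pass**$(g_0,\sigma,n)$
>
> Set $\eta=\sqrt{L/n}$, fix $\varepsilon\in[0,R^2S/n]$, and set $p_A^+=p_A^-=\eta R^2/N$ for $A\in\mathcal A_\sigma$.
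>
> For $i=1,\dots,n$:
> 1. Set $g_i=g_0+\sum_A(p_A^+-p_A^-)e_A$.
> 2. Draw $X_i\sim\mu$ and set $\chi_i=\chi^\varepsilon(X_i,g_i)$.
> 3. Update $p_A^\pm\leftarrow p_A^\pm\,(1\mp\eta\langle\chi_i-w,e_A\rangle)$ for every $A$.
>
> Let $Z_j=\sum_i\chi_{i,j}X_i/\sum_i\chi_{i,j}$, with $0/0=0$. Return the potential $\mathrm{Clip}(\frac1n\sum_ig_i)$ and the Z-ordering of the points $Z_j+y_j$.

> **M-DRAG**
>
> Start from $g^{(0)}=0$ and any ordering $\sigma_0$.
>
> In epoch $k=0,1,\dots$, set $n_k=8L\,2^{L+\lfloor k/L\rfloor}$ and run Pass$(g^{(k)},\sigma_k,n_k)$ twice, on fresh samples. Take $g^{(k+1)}$ from the first run and $\sigma_{k+1}$ from the second.
>
> After $t$ samples, output the potential $\hat g_t$ of the last completed epoch.

Steps 1 and 3 are computed by cumulative sums. The memory and the cost per sample are thus $\mathcal O(dM+M\log(N/M))$, which is $\mathcal O(dM)$ for uniform weights. Each epoch also sorts $M$ points once. The algorithm uses neither $\kappa$ nor the final sample size.

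The ingredients have precedents. The vectors $e_A$ resemble the multilevel preconditioner of [3]. Step 3 combines the updates of [15] and [6], and its analysis follows the betting viewpoint of [23], applied to wavelet dictionaries in [26, 19]. Restarting under a growth condition is standard [14]. The coordinate $x+y$ is Minty's parametrization of a monotone graph [22], and a similar device underlies Dudley's approximation of convex bodies [9].

### 3.3 Key properties of the semi-dual for the design of M-DRAG

**Quadratic growth.** The first property is a variant of the strong convexity estimates of [8, 7]. We include a short proof of the form we need.

**Lemma 1** (Proof in Appendix A.6). *Under Assumption 1, every $g\in\mathcal C$ satisfies $\|g-g^*\|_\nu^2\le64\kappa R^2\,\mathcal E(g)$.*

**A Poincaré inequality along nearly optimal plans.** The cost error also controls the local oscillations of $g-g^*$, and it does so better at small scales.

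**Lemma 2** (Proof in Appendix A.7). *Under Assumption 1, let $\pi$ be a nonnegative measure on $\mathbb R^d\times[M]$ whose marginals are at most $\mu$ and $w$. For every $g\in\mathbb R^M$ and every integer $k\ge1$, the vector $v=g-g^*$ satisfies*
$$\int|v_j-v_{J(x)}|\,d\pi(x,j)\le12\kappa kL\,\mathcal E(g)+\frac1k\Big(2\int D\,d\pi+4R^22^{-L}\Big).$$

The proof uses generalized geodesics [1] and McCann's density estimate [20]. It is in the spirit of the comparison between $W_2$ and $\dot H^{-1}$ in [24].

### 3.4 Convergence rate of M-DRAG

**Progress in one pass.** The algorithm commutes with dilations, so the next two propositions are stated for $R=1$, under Assumption 1. Fix an input $(g_0,\sigma,n)$ with $g_0\in\mathcal C$ and $n\ge8NL$. Define the duality gap of the pass and an auxiliary function by
$$U=\frac1n\sum_{i=1}^n\mathbb E\Big[\mathcal E(g_i)+\sum_j\chi_{i,j}D(X_i,j)\Big],\qquad\Lambda(x)=L+(x/N)^{1/4}.$$
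By convexity, the returned potential has expected cost error at most $U$.

**Proposition 1** (Proof in Appendix A.3). *We have*
$$nU\lesssim LS+\sqrt{n/L}\;\Lambda\big(n\mathcal E(g_0)\big)\,\|g_0-g^*\|_\sigma.$$
*Moreover, there is a universal $C_0$ such that, if $n\ge C_0NL$, then almost surely $\sum_i\chi_{i,j}\ge nw_j/2$ for all $j$.*

**Proposition 2** (Proof in Appendix A.4). *Suppose $n\ge C_0NL$, and let $\sigma'$ be the returned ordering. For every fixed $g\in\mathbb R^M$,*
$$\mathbb E\|g-g^*\|_{\sigma'}\lesssim\sqrt{LS\,\mathcal E(g)}+\sqrt N\,\big(L\mathcal E(g)+U\big).$$

**Rate after restarts.** Ignoring logarithms and the last term, an epoch turns an error $\mathcal E$ into $\sqrt{S\mathcal E/n}$, whose fixed point is $S/n$. Using two passes per epoch makes the new potential conditionally independent of the new ordering, as Proposition 2 requires.

**Theorem 1** (Proof in Appendix A.1). *Under Assumption 1, there is a constant $C$, depending only on $\kappa$, such that for all $t\ge CNL^4$,*
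$$\mathbb E\|\hat g_t-g^*\|_\nu^2\le CR^4\,\frac{L^3S}t,\qquad\mathbb E\,\mathcal E(\hat g_t)\le CR^2\,\frac{L^3S}t.$$
*In particular, for uniform weights and $t\ge CML^4$,*
$$\mathbb E\|\hat g_t-g^*\|_\nu^2\lesssim\frac{R^4}t\begin{cases}M^{1-2/d}\log^3M&\text{if }d\ge3,\\ \log^6M&\text{if }d\le2.\end{cases}$$

The theorem allows any regularization between $0$ and $R^2S/n$. The gain in $M$ comes from the hierarchy.

**Very high dimension.** When $M^{2/d}\le\log^3M$, the logarithms absorb this gain. In that case one can keep the iteration of DRAG, since Lemma 1 makes explicit the step size suggested in [11].

**Proposition 3** (Proof in Appendix A.5). *Under Assumption 1 with uniform weights, let $\Gamma=64\kappa R^2$, $\gamma_k=\Gamma M/(k+1)$ and $0\le\varepsilon_k\le\gamma_k/\ln M$. Starting from $g_0\in\mathcal C$, set $g_k=\mathrm{Proj}_{\mathcal C}\big(g_{k-1}-\gamma_k(\chi^{\varepsilon_k}(X_k,g_{k-1})-w)\big)$. For every $t$, the average $\bar g_t$ of $g_0,\dots,g_t$ satisfies $\mathbb E\|\bar g_t-g^*\|_\nu^2\le12\Gamma^2M/(t+1)$.*

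## 4 Optimal Transport map estimation and minimax optimality

### 4.1 Map estimation with M-DRAG

Bounds on the map in terms of the cost error appear in [5], which also reports independent work of Mérigot with better exponents. We use the following elementary version and claim no novelty for it.

**Lemma 3** (Proof in Appendix A.8). *Under Assumption 1, $\|T_g-T\|_{L^1(\mu)}^2\le4d^2(2R)^d\|f\|_\infty\,\mathcal E(g)$ for every $g$.*

Theorem 1, Jensen's inequality and $\|T_g-T\|\le2R$ now give the map rate.

**Corollary 1.** *In the setting of Theorem 1, for $1\le p<\infty$,*
$$\mathbb E\|T_{\hat g_t}-T\|_{L^p(\mu)}^p\le C'\sqrt{L^3S/t},$$
*where $C'$ depends only on $\kappa,d,p,R$ and $\|f\|_\infty$.*

### 4.2 Minimax lower bound

Let $m$ be a multiple of $3$. Divide $[0,1]^d$ into $M=m^d$ equal cubes, and let $\nu$ be uniform on their centers. Let $\mathcal P$ be the set of probability densities on $[0,1]^d$ with values in $[2/3,4/3]$. These satisfy Assumption 1 with $\kappa=2$.

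**Theorem 2** (Proof in Appendix A.2). *For each $d$, there are $c_d,M_d>0$ with the following property. If $M\ge M_d$ and $t\ge M\log^4M$, then all estimators $\hat g,\hat T$ based on $t$ samples satisfy*
$$\min\Big\{\sup_{\mathcal P}\mathbb E\|\hat g-g^*\|_\nu^2,\ \sup_{\mathcal P}\mathbb E\,\mathcal E(\hat g),\ \sup_{\mathcal P}\big(\mathbb E\|\hat T-T\|_{L^1(\mu)}\big)^2\Big\}\ge c_d\,\frac{M^{1-2/d}}{t\log^4M}.$$

Thus, for uniform weights in each fixed dimension $d\ge2$, M-DRAG is minimax up to powers of $\log M$ for the potential, the cost and the map in $L^1$.

The proof uses densities that jump across the cell boundaries. Local imbalances of either sign then shift the boundaries in the same direction on average, and these shifts add up in the potential. Estimating their sum is a nonsmooth functional problem of the type studied in [17, 4].

## 5 Conclusion

For uniform weights, $d\ge2$ and $t\gtrsim M\log^4M$, the minimax squared error for the semi-discrete potential is $M^{1-2/d}/t$ up to powers of $\log M$. It is attained in one pass, at the computational cost of DRAG. The exact logarithmic factors remain open. Our analysis does not cover unbounded sources, other costs, or sample sizes below $1/w_{\min}$. The lower bound also leaves room for better dependence on $M$ under quantitative smoothness of the density.

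## References

[1] L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2008.

[2] B. Bercu, J. Bigot. Asymptotic distribution and convergence rates of stochastic algorithms for entropic optimal transportation between probability measures. *Ann. Statist.*, 2021.

[3] J. Bramble, J. Pasciak, J. Xu. Parallel multilevel preconditioners. *Math. Comp.*, 1990.

[4] T. Cai, M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.

[5] E. Cazelles, E. Pauwels, L. Portales. Statistical estimation of Monge transport maps via Brenier potentials. arXiv:2604.22366.

[6] N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. *Mach. Learn.*, 2007.

[7] A. Delalande. Nearly tight convergence bounds for semi-discrete entropic optimal transport. *AISTATS*, 2022.

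[8] A. Delalande, Q. Mérigot. Quantitative stability of optimal transport maps under variations of the target measure. *Duke Math. J.*, 2023.

[9] R. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 1974.

[10] F. Genans, A. Godichon-Baggioni, F.-X. Vialard, O. Wintenberger. Decreasing entropic regularization averaged gradient for semi-discrete optimal transport. arXiv:2510.27340.

[11] F. Genans, A. Godichon-Baggioni, F.-X. Vialard, O. Wintenberger. Stochastic optimization in semi-discrete optimal transport: convergence analysis and minimax rate. arXiv:2510.25287.

[12] A. Genevay, M. Cuturi, G. Peyré, F. Bach. Stochastic optimization for large-scale optimal transport. *NeurIPS*, 2016.

[13] A. González-Sanz, G. Mordant, S. Sheng. Empirical optimal transport potentials: fast rates and a functional central limit theorem. arXiv:2608.00649.

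[14] A. Juditsky, Y. Nesterov. Deterministic and stochastic primal-dual subgradient algorithms for uniformly convex minimization. *Stoch. Syst.*, 2014.

[15] J. Kivinen, M. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Inform. Comput.*, 1997.

[16] A. Leclaire, J. Rabin. A stochastic multi-layer algorithm for semi-discrete optimal transport with applications to texture synthesis and style transfer. *J. Math. Imaging Vision*, 2021.

[17] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.

[18] C. Letrouit, T. Manole. Sharp stability of Brenier potentials and its link to Poincaré inequalities. arXiv:2610.37659.

[19] P. Liautaud, P. Gaillard, O. Wintenberger. Minimax adaptive online nonparametric regression over Besov spaces. arXiv:2505.19741.

[20] R. McCann. A convexity principle for interacting gases. *Adv. Math.*, 1997.

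[21] Q. Mérigot. A multiscale approach to optimal transport. *Comput. Graph. Forum*, 2011.

[22] G. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 1962.

[23] F. Orabona, D. Pál. Coin betting and parameter-free online learning. *NeurIPS*, 2016.

[24] R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM: COCV*, 2018.

[25] A.-A. Pooladian, V. Divol, J. Niles-Weed. Minimax estimation of discontinuous optimal transport maps: the semi-discrete case. *ICML*, 2023.

[26] Z. Zhang, A. Cutkosky, I. Paschalidis. Unconstrained dynamic regret via sparse coding. arXiv:2301.13349.

## A Proofs

**Additional notations.** When $g$ is fixed, we write $v=g-g^*$, $V(x)=v_{J(x)}$ and $r=r_g$. For two points $x_0,x_1$, let $x_s=(1-s)x_0+sx_1$. Expanding the squares gives
$$D(x,j')+D(x',j)=D(x,j)+D(x',j')+\langle x-x',y_j-y_{j'}\rangle.\tag{3}$$

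### A.1 Proof of Theorem 1: Convergence rate of M-DRAG

Take $R=1$. Let $\mathcal F_k$ be generated by the samples preceding epoch $k$. Let $U_k$ be the gap for the input $(g^{(k)},\sigma_k,n_k)$, which is $\mathcal F_k$-measurable. Put
$$n=n_{k+1},\qquad x=n\,\mathcal E(g^{(k+1)}),\qquad z=nU_k.$$
Then $x\le4n$ and $\mathbb E[x\mid\mathcal F_k]\le z$.

Given $\mathcal F_k$, the outputs $g^{(k+1)}$ and $\sigma_{k+1}$ are independent. If $n_k\ge C_0NL$, Proposition 1 for epoch $k+1$ and Proposition 2 for epoch $k$ therefore give
$$\mathbb E[nU_{k+1}\mid\mathcal F_k,g^{(k+1)}]\lesssim LS+\Lambda(x)\sqrt{Sx}+\Lambda(4n)\sqrt{NL/n}\,(x+z).$$
By Young's inequality and $S\lesssim N$, for every $\zeta>0$,
$$\Lambda(x)\sqrt{Sx}=L\sqrt{Sx}+(S^2/N)^{1/4}x^{3/4}\le\zeta x+C_\zeta L^2S.$$
Also,
$$\Lambda(4n)\sqrt{NL/n}=(NL^3/n)^{1/2}+(4NL^2/n)^{1/4}.$$
Hence there are $C_1\ge C_0$ and $C_2$, depending only on $\kappa$, such that the conditional expectation is at most $C_2L^2S+(x+z)/8$ whenever $n_k\ge C_1NL^3$. Let $k_0$ be the first such index, and set $u_k=n_k\mathbb EU_k$. Since $n_{k+1}\le2n_k$,
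$$u_{k+1}\le\tfrac12u_k+C_2L^2S\qquad(k\ge k_0).$$

Using only the intervals $I_j$, we see that $\|g-g^*\|_\sigma\le4\sum_j\sqrt{w_j}\le4\sqrt N$ for all $g\in\mathcal C$ and all $\sigma$. Since $n_{k_0}\lesssim NL^3$, Proposition 1 gives $u_{k_0}\lesssim NL^2$. As $2^L\ge N$, we conclude that $u_k\lesssim L^2S$ for $k\ge k_0+L$.

Let $k$ be the last epoch completed at time $t$. Then $t<2\sum_{i\le k+1}n_i\le8Ln_k$. If $t\ge CNL^4$ with $C$ large, this forces $n_k\ge4n_{k_0}$, and so $k\ge k_0+L$. Thus
$$\mathbb E\,\mathcal E(\hat g_t)\le u_k/n_k\lesssim L^3S/t.$$
Since $\hat g_t\in\mathcal C$, Lemma 1 gives the bound on the potential. ∎

### A.2 Proof of Theorem 2: Minimax lower bound

In this proof, constants depend only on $d$, and $x_1$ denotes the first coordinate of $x$. Let $\tau=1/m$. The parameter $a>0$ is sufficiently small, and we assume $\tau\le a^2$ and $0<\delta\le a^2$.

**Step 1: the densities.** The map $T_0$ of the zero potential sends each cube to its center. Group the cubes into $K=M/3^d$ boxes of side $3\tau$. For a box $B$, let $q_B$ equal $-2d$ on its central cube, $1$ on the $2d$ face neighbors of that cube, and $0$ elsewhere. Let $b(x)=(x-T_0(x))_1/\tau\in[-\frac12,\frac12]$, which has mean zero on each cube. For $\theta\in[-1,1]^K$, set
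$$f_\theta=1+ab+\delta\sum_B\theta_Bq_B\in\mathcal P.$$
Every box has mass $1/K$. Below, $g^*,T,J,\mathcal E$ refer to $f_\theta$, with the normalization $\langle w,g^*\rangle=0$.

**Step 2: an approximate potential.** Let $\tilde g_j=\tau^2\delta\theta_B$ if $y_j$ is the center of a box $B$, and $\tilde g_j=0$ otherwise. Write $\tilde T=T_{\tilde g}$.

A coordinatewise computation shows that $D_0(x,j)$ is at least $\tau$ times the distance from $x$ to the cube of $y_j$. So $\tilde T(x)$ is the center of a cube within distance $2\tau\delta$ of $x$. This has two consequences.

- Near the boundary of a box, no central cube competes. Hence $\tilde T$ sends almost every point to an atom of its own box.
- The points within $2\tau\delta$ of two grid hyperplanes form a fraction $\mathcal O(\delta^2)$ of each box. Outside this set, the cells of $\tilde g$ are obtained by moving each face of the central cube of $B$ outward by the signed distance $\tau\delta\theta_B$.

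The central cube has mass $\tau^d(1-2d\delta\theta_B)$, its face neighbors have mass $\tau^d(1+\delta\theta_B)$, and the other cubes have mass $\tau^d$. Each moved face transfers mass $\tau^d(\delta\theta_B+\mathcal O(a\delta))$ to the center. Every cell of $\tilde g$ therefore has mass $\tau^d(1+\mathcal O(a\delta))$.

Consider the OT problem between the normalized restrictions $\mu_B,\nu_B$ to a box, with semi-dual $H_B$, minimizer $g^B$ and cost error $\mathcal E_B$. After a translation, it satisfies Assumption 1 with radius $\frac32\sqrt d\,\tau$. Integrating (2) with $\varepsilon=0$ and then applying Lemma 1 gives
$$\mathcal E_B(\tilde g)\le\mathcal O(a\delta)\|\tilde g-g^B\|_{\nu_B}\le\mathcal O(a\tau\delta)\,\mathcal E_B(\tilde g)^{1/2}.$$
We have $H\ge K^{-1}\sum_BH_B$ everywhere, with equality at $\tilde g$ by the first consequence above. Hence $\mathcal E(\tilde g)=\mathcal O(a^2\tau^2\delta^2)$.

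Put $E=T-T_0$. Lemmas 1 and 3, with the description of $\tilde T$, give
$$\|g^*\|_\nu=\mathcal O(a\tau\delta),\qquad\int\|T-\tilde T\|\,dx=\mathcal O(a\tau\delta),\qquad\int\|E\|\,dx=\mathcal O(\tau\delta).\tag{4}$$
Since $\|E\|\ge\tau$ wherever $E\ne0$, we have $D_0(x,J(x))\le r_{\tilde g}(x)+2\tau\delta\|E\|$. We also have $D_0(x,J(x))=\frac12\|E\|^2+\mathcal O(\tau\|E\|)$. Therefore
$$\int D_0(x,J(x))\,dx+\int\|E\|^2dx=\mathcal O(\tau^2\delta).\tag{5}$$

**Step 3: a nonsmooth functional.** With $y_B$ the center of $B$, define
$$\Phi=\int\sin(\pi x_1)E_1\,dx,\qquad\Phi'=-\pi\sum_jw_j\cos(\pi y_{j,1})\,g_j^*,\qquad\Psi=\frac1K\sum_B\sin(\pi y_{B,1})\,|\theta_B|.$$
We claim that, uniformly in $\theta$,
$$\Phi=-3^{-d}a\tau\delta\,(\Psi+\mathcal O(a)),\qquad\Phi'=\Phi+\mathcal O(a^2\tau\delta).\tag{6}$$

The map $T$ pushes $f_\theta\,dx$ to $\nu$, and $T_0$ pushes $dx$ to $\nu$. Thus
$$\int[\cos(\pi T_1)-\cos(\pi T_{0,1})]f_\theta\,dx=-\int\cos(\pi T_{0,1})(f_\theta-1)\,dx=\mathcal O(\tau^2\delta),$$
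because $b$ contributes zero and each $q_B$ contributes a second difference of the cosine. The bracket equals $-\pi\sin(\pi x_1)E_1+\mathcal O(\tau\|E\|+\|E\|^2)$. By (4) and (5), $\int\sin(\pi x_1)E_1f_\theta\,dx=\mathcal O(\tau^2\delta)$. Expanding $f_\theta$, and using (4) together with $\tau,\delta\le a^2$, we obtain
$$\Phi=-a\int\sin(\pi x_1)\,b\,(\tilde T-T_0)_1\,dx+\mathcal O(a^2\tau\delta).$$
In a box $B$, outside the exceptional set of Step 2, $(\tilde T-T_0)_1$ is nonzero exactly on two slabs, each of volume $\tau^d\delta|\theta_B|$. On both slabs, and for either sign of $\theta_B$, we have $b\,(\tilde T-T_0)_1=\tau(\frac12+\mathcal O(\delta))$. Summing over the boxes proves the first claim.

For the second, note that $E=-\nabla u$, where $u=(g^*)^c-0^c=D_0(x,J(x))-g^*_{J(x)}$ is Lipschitz. Integration by parts and (5) give
$$\Phi=-\pi\int\cos(\pi x_1)\,g^*_{J(x)}\,dx+\mathcal O(\tau^2\delta).$$
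On the other hand, $\Phi'=-\pi\int\cos(\pi T_1)f_\theta\,g^*_{J(x)}\,dx$. By (5), $\|\cos(\pi x_1)-\cos(\pi T_1)f_\theta\|_{L^2}=\mathcal O(a)$. Cauchy–Schwarz and (4) complete the proof of (6).

**Step 4: two indistinguishable priors.** We use the following fact ([17]; also [4, Lemma 1] with Bernstein's theorem on polynomial approximation of $|u|$). There is $c_0>0$ such that, for every even $k\ge2$, there are probability measures $P_0,P_1$ on $[-1,1]$ with equal moments up to order $k$ and
$$\int|u|\,dP_1-\int|u|\,dP_0\ge c_0/k.$$

Let $k$ be the smallest even integer with $k\ge\log_2K+3$. For a small constant $c_1$, set
$$a=c_1/k,\qquad\delta=\min\Big\{a^2,\frac1{8d}\sqrt{K/t}\Big\}.$$
For large $M$ we have $\tau\le a^2$. Since $t\ge M\log^4M$, the parameter $\delta$ is of order $\sqrt{M/t}$.

Draw $\theta$ from $P_0^{\otimes K}$ or $P_1^{\otimes K}$. The box labels of the samples have the same law under both priors. Given these labels, the data in different boxes are independent.

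Given $\theta_B$, the $n_B$ samples in $B$ have likelihood ratio $\prod_i(1+\delta\theta_B\xi_i)$ with respect to $\theta_B=0$, where $\xi_i=(q_B/f_0)(X_i)$. Under $\theta_B=0$, the $\xi_i$ are independent, centered and bounded by $4d$. Their elementary symmetric polynomial of degree $p$ therefore has $L^2$ norm at most $\binom{n_B}p^{1/2}(4d)^p$. The terms of degree $p\le k$ cancel between the two priors, and $\mathbb E\binom{n_B}p\le(t/K)^p$. The total variation distance between the two laws of the whole sample is thus at most
$$K\sum_{p>k}\big(4d\delta\sqrt{t/K}\big)^p\le K2^{-k}\le\tfrac18.$$

**Step 5: conclusion.** The means of $\Psi$ under the two priors differ by at least $c_0/(2k)$, and its variances are at most $1/K$. Let $\Delta=3^{-d}a\tau\delta\,c_0/(16k)$. Take $c_1$ small and then $M$ large. By (6) and Chebyshev's inequality, there are numbers $\phi_0,\phi_1$ with $|\phi_1-\phi_0|\ge8\Delta$ such that, under prior $i$, both $\Phi$ and $\Phi'$ lie within $2\Delta$ of $\phi_i$ with probability at least $7/8$.

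Suppose an estimator of $\Phi$ or $\Phi'$ had error at most $\Delta$ with probability at least $3/4$ for every $\theta$. Choosing the nearest $\phi_i$ would give a test whose two error probabilities sum to at most $3/4$. Step 4 shows that this sum is at least $7/8$, a contradiction. So every estimator errs by more than $\Delta$, with probability at least $1/4$, for some $\theta$.

Now $\Phi'$ is a $\pi$-Lipschitz function of $g^*$ for $\|\cdot\|_\nu$, since $\sum_j\cos(\pi y_{j,1})=0$. Likewise, $\Phi$ is a $\frac32$-Lipschitz function of $T$ in $L^1(\mu)$. As $\Delta^2$ is of order $M^{1-2/d}/(t\log^4M)$, the bounds for the potential and the map follow. The bound for the cost follows by applying Lemma 1 to $\mathrm{Clip}(\hat g)$. ∎

### A.3 Proof of Proposition 1: Progress in one pass

Set $G_{i,A}=\langle\chi_i-w,e_A\rangle$ and $\Sigma_A=\sum_iG_{i,A}$. We have $\langle w,e_A\rangle=|A|^{1/2}$ and $0\le\langle\chi_i,e_A\rangle\le|A|^{-1/2}$. Hence
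$$\eta|G_{i,A}|\le\eta|A|^{-1/2}\le\tfrac12,\qquad G_{i,A}^2\le|A|^{-1/2}\langle\chi_i+w,e_A\rangle=2+|A|^{-1/2}G_{i,A}.$$
In particular, all the $p_A^\pm$ stay positive. Let $W_i$ be their total after step $i$. Then $W_0\le10\eta$, and the update rule gives
$$W_n=W_0-\eta\sum_i\langle\chi_i-w,g_i-g_0\rangle.\tag{7}$$

Put $Y=NW_n/\eta$. Each $p_A^\pm$ starts at $\eta/N$ and ends below $W_n$. Since $\ln(1+u)\ge u-u^2$ for $|u|\le\frac12$,
$$\ln Y\ge\eta|\Sigma_A|-\eta^2\sum_iG_{i,A}^2\ge\tfrac\eta2|\Sigma_A|-2L.$$
By (7), by (2) with $g'=g_0$, and by $n\varepsilon\ln N\le LS$,
$$Y\le N\Big(10+LS+\sum_i[h(X_i,g_0)-h(X_i,g_i)]\Big).$$
The last sum is at most $4n$. Its expectation is at most $n\mathcal E(g_0)$, because $X_i$ is independent of $g_i$. Since $S\lesssim N$, we have $\ln(N(10+LS+x))\lesssim L+\ln(1+x/N)\lesssim\Lambda(x)$ for $x\ge0$. Using Jensen's inequality for the second bound, we get
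$$\max_A|\Sigma_A|\lesssim\sqrt{n/L}\,\Lambda(4n),\qquad\mathbb E\max_A|\Sigma_A|\lesssim\sqrt{n/L}\,\Lambda(n\mathcal E(g_0)),\tag{8}$$
with universal constants.

Next, (2) with $g'=g^*$ gives $nU\le LS+\mathbb E\sum_i\langle\chi_i-w,g_i-g^*\rangle$. By (7), $W_n>0$ and $\chi_i-w\perp\mathbf 1_M$,
$$\sum_i\langle\chi_i-w,g_i-g^*\rangle\le10+\|g_0-g^*\|_\sigma\max_A|\Sigma_A|.$$
Together with (8), this proves the first claim.

Finally, $\Sigma_{I_j}=w_j^{-1/2}(\sum_i\chi_{i,j}-nw_j)$. The first bound in (8) yields
$$\Big|\frac{\sum_i\chi_{i,j}}{nw_j}-1\Big|\lesssim(NL/n)^{1/2}+(N/n)^{1/4}.$$
The left side is thus at most $1/2$ when $n\ge C_0NL$ and $C_0$ is large. ∎

### A.4 Proof of Proposition 2: Quality of the learned ordering

Let the $I_j$ be the intervals for $\sigma'$, and view $v$ as the function equal to $v_j$ on $I_j$. Let $\Pi_l$ denote averaging on the dyadic intervals $Q$ of length $2^{-l}$. Write
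$$v=\Pi_0v+\sum_{l<L}(\Pi_{l+1}v-\Pi_lv)+(v-\Pi_Lv).$$
The $l$-th difference is a combination of indicators of members of $\mathcal A_{\sigma'}$ of length $2^{-l-1}$. Its $L^1$ norm is at most $\|v-\Pi_lv\|_{L^1}$.

Now average the identity over each $I_j$. This fixes $v$ and sends $\mathbf 1_A$ to $|A|^{1/2}e_A$. It sends the last term to a combination of the $e_{I_j}$ whose coefficients have $\ell^1$ norm at most $\sqrt N\|v-\Pi_Lv\|_{L^1}$. Therefore
$$\|v\|_{\sigma'}\le\sqrt2\sum_{l=0}^L2^{l/2}\|v-\Pi_lv\|_{L^1}\le\sqrt2\sum_{l=0}^L2^{l/2}\sum_{j,j'}K^l_{jj'}|v_j-v_{j'}|,\tag{9}$$
where $K^l_{jj'}=2^l\sum_Q|Q\cap I_j|\,|Q\cap I_{j'}|$. The matrix $K^l$ is symmetric, with row sums $w_j$.

Fix $l$. Let $\hat\mu_j=\sum_i\chi_{i,j}\delta_{X_i}/\sum_i\chi_{i,j}$, which has mean $Z_j$. Define two deterministic measures
$$\pi=\mathbb E\sum_jw_j\,\hat\mu_j\otimes\delta_j,\qquad\pi'=\mathbb E\sum_{j,j'}K^l_{jj'}\,\hat\mu_j\otimes\delta_{j'}.$$
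By Proposition 1, $w_j\hat\mu_j\le\frac2n\sum_i\chi_{i,j}\delta_{X_i}$. So both measures have first marginal at most $2\mu$ and second marginal $w$, and $\int D\,d\pi\le2U$.

Integrate (3) against $K^l_{jj'}\hat\mu_j(dx)\hat\mu_{j'}(dx')$ and sum over $j,j'$. By the symmetry of $K^l$,
$$\int D\,d\pi'=\int D\,d\pi+\tfrac12\,\mathbb E\sum_{j,j'}K^l_{jj'}\langle Z_j-Z_{j'},y_j-y_{j'}\rangle\lesssim U+2^{-l}s_l.$$
The last step uses $\langle p,q\rangle\le\frac14\|p+q\|^2$ and Lemma 6 with $z_j=Z_j+y_j$.

Since $v$ is deterministic, the triangle inequality and Lemma 2, applied to $\pi/2$ and $\pi'/2$, give
$$\mathbb E\sum_{j,j'}K^l_{jj'}|v_j-v_{j'}|\le\int|v_j-v_{J(x)}|\,d(\pi+\pi')\lesssim kL\,\mathcal E(g)+\frac{U+2^{-l}s_l}k.$$
Take $k=\lceil(2^{-l}s_l/(L\mathcal E(g)))^{1/2}\rceil$, or let $k\to\infty$ if $\mathcal E(g)=0$. The right side is then at most $2(2^{-l}s_lL\mathcal E(g))^{1/2}+L\mathcal E(g)+U$. Substituting into (9) proves the proposition. ∎

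### A.5 Proof of Proposition 3: The single-level iteration

The set $\mathcal C$ is invariant under adding constants, so its projection is nonexpansive for $\|\cdot\|_\nu$. Let $\delta_k=\mathbb E\|g_k-g^*\|_\nu^2$. By $\|\chi-w\|\le1$, inequality (2) and Lemma 1,
$$\delta_k\le\delta_{k-1}-\frac{2\gamma_k}M\Big(\frac{\delta_{k-1}}\Gamma-\gamma_k\Big)+\frac{\gamma_k^2}M=\frac{k-1}{k+1}\delta_{k-1}+\frac{3\Gamma^2M}{(k+1)^2}.$$
Multiplying by $k(k+1)$ and summing gives $\delta_k\le3\Gamma^2M/(k+1)$, a bound that also holds for $k=0$. Minkowski's inequality gives the claim for the average. ∎

### A.6 Proof of Lemma 1: Quadratic growth

Let $x_0,x_1\in B(0,R)$ and $\Theta=|V(x_1)-V(x_0)|\le4R^2$. Apply Lemma 4 to the subdivision with interior points $(i+u)/k$, $0\le i<k$, and average over $u\in(0,1)$. This gives
$$\Theta\le2r(x_0)+2r(x_1)+2k\int_0^1r(x_s)\,ds+\frac{4R^2}k.$$
If $\Theta>0$, take $k=\lceil8R^2/\Theta\rceil\le12R^2/\Theta$. We obtain
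$$\Theta^2\le16R^2\big(r(x_0)+r(x_1)\big)+48R^2\int_0^1r(x_s)\,ds.$$

Let $a$ be a median of $V$ under $\mu$. Split $\mu=\alpha_0+\alpha_1$ into two measures of mass $1/2$, with $V\le a$ on the first and $V\ge a$ on the second. Under their optimal coupling, $\Theta^2\ge(V(x_0)-a)^2+(V(x_1)-a)^2$. Integrating, and using Lemma 5 and (1),
$$\|v\|_\nu^2\le\int(V-a)^2d\mu\le(16+48\kappa)R^2\,\mathcal E(g).\qquad∎$$

### A.7 Proof of Lemma 2: Poincaré inequality along nearly optimal plans

Split $\pi$ into two parts according to the sign of $v_j-V(x)$. It suffices to show that each part $\tilde\pi$, of mass $|\tilde\pi|$, satisfies
$$\Big|\int(v_j-V(x))\,d\tilde\pi\Big|\le6\kappa kL\,\mathcal E(g)+\frac1k\Big(2\int D\,d\tilde\pi+4R^22^{-L}|\tilde\pi|\Big).\tag{10}$$

The left side depends only on the marginals $\alpha,\beta$ of $\tilde\pi$, and so does $\int(D-c)\,d\tilde\pi$. We may therefore replace $\tilde\pi$ by the optimal plan with these marginals. By duality, this plan has the form $\sum_j\alpha_j^1\otimes\delta_j$, where, for some $g'\in\mathbb R^M$, each $\alpha_j^1\le\mu$ is concentrated on $\mathbb L_j(g')$.

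Set $\alpha_j^0=(\beta_j/w_j)\,\mu|_{\{J=j\}}$. It is at most $\mu$ and has the same mass as $\alpha_j^1$. Let $\gamma_j$ be the optimal coupling of $\alpha_j^0$ and $\alpha_j^1$, and let $\gamma=\sum_j\gamma_j$. The image of $\gamma$ under $(x_0,x_1)\mapsto(x_1,J(x_0))$ is $\tilde\pi$.

By Lemma 5, the image of $\gamma_j$ under $x_s$ is at most $\kappa\mu$. It is concentrated on $\mathbb L_j((1-s)g^*+sg')$, because the inequalities defining a cell are jointly affine in $(x,g)$. For different $j$, these cells overlap only in null sets. Hence the image of the whole of $\gamma$ under $x_s$ is at most $\kappa\mu$, and
$$\int r(x_s)\,d\gamma\le\kappa\,\mathcal E(g)\qquad(0\le s\le1).\tag{11}$$

Cover $[0,1]$ by the intervals $P_l=[1-2^{-l},1-2^{-l-1}]$ for $0\le l<L$, and $P_L=[1-2^{-L},1]$. Cut each into $k$ equal parts. The resulting subdivision $(s_i)$ has at most $3kL$ points. The function $m$ of Lemma 4 is nondecreasing and nonnegative, so $|P_l|\max_{P_l}m\le2\int_{P_{l+1}}m$ for $l<L$. Lemma 4 then gives
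$$|V(x_1)-V(x_0)|\le2\sum_ir(x_{s_i})+\frac1k\Big(2D(x_1,J(x_0))+4R^22^{-L}\Big).$$
Integrating against $\gamma$ and using (11) proves (10). ∎

### A.8 Proof of Lemma 3: From the cost to the map

The function $\varphi(x)=\frac12\|x\|^2-g^c(x)$ is convex and $R$-Lipschitz on $\mathbb R^d$, and $T_g(x)\in\partial\varphi(x)$. Keeping only the index $J(x)$ in the minimum defining $g^c(x')$ gives
$$\varphi(x')\ge\varphi(x)+\langle T(x),x'-x\rangle-r(x).$$
For a coordinate vector $e$ and $s>0$, these two facts imply
$$s\,|\langle e,T(x)-T_g(x)\rangle|\le r(x)+\varphi(x+se)-2\varphi(x)+\varphi(x-se).$$
The second difference is nonnegative, and its integral along any line parallel to $e$ is at most $2Rs^2$. Thus
$$\int|\langle e,T-T_g\rangle|\,d\mu\le\mathcal E(g)/s+s(2R)^d\|f\|_\infty.$$
Optimize over $s$ and sum over the $d$ coordinates. ∎

### A.9 Other technical results

**Lemma 4** (Variation along a segment). *For $x_0,x_1\in B(0,R)$, the function $m(s)=\langle x_1-x_0,T(x_s)-T(x_0)\rangle$ is nondecreasing on $[0,1]$, takes values in $[0,4R^2]$, and has integral $D(x_1,J(x_0))$. For every subdivision $0=s_0<\dots<s_p=1$,*
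$$|V(x_1)-V(x_0)|\le2\sum_{i=0}^pr(x_{s_i})+\sum_{i<p}(s_{i+1}-s_i)\big(m(s_{i+1})-m(s_i)\big).$$

*Proof.* The function $s\mapsto D(x_s,J(x_0))$ is a maximum of affine functions. It vanishes at $0$ and has $m(s)$ as a subgradient at $s$. With Cauchy–Schwarz, this proves the first assertions.

The inequality $D_g(x,j)\ge0$ can be rewritten as $v_j-V(x)\le r(x)+D(x,j)$. Take $j=J(x')$, use (3), and then exchange $x$ and $x'$. This gives
$$|V(x)-V(x')|\le r(x)+r(x')+\langle x-x',T(x)-T(x')\rangle.$$
Sum this over consecutive points of the subdivision. ∎

**Lemma 5** (McCann's density bound). *Let $\alpha_0,\alpha_1\le\mu$ have equal masses, and let $\gamma$ be their optimal coupling for $c$. For every $s\in[0,1]$, the image of $\gamma$ under $x_s$ is at most $\kappa\mu$.*

*Proof.* Let $\nabla\psi$ be the Brenier map from $\alpha_0$ to $\alpha_1$. By [20, Proposition 1.3 and Theorem 4.4], the image measure has a density $f_s$, and
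$$f_s(x_s)\det\big((1-s)I+s\nabla^2\psi(x_0)\big)=f_0(x_0)\qquad\gamma\text{-a.e.},$$
where $\nabla^2\psi$ is the Alexandrov Hessian. By log-concavity of the determinant and of $\varrho$,
$$f_s(x_s)\le f_0(x_0)^{1-s}f_1(x_1)^s\le\kappa\varrho(x_s)\le\kappa f(x_s).\qquad∎$$

**Lemma 6** (Locality of the Z-order). *Let $z_1,\dots,z_M\in B(0,2)$, and let $K^l$ be the matrix in (9) for their Z-ordering. For $0\le l\le L$, with a universal constant,*
$$\sum_{j,j'}K^l_{jj'}\|z_j-z_{j'}\|^2\lesssim2^{-l}s_l.$$

*Proof.* For $0<\delta\le4$, consider the dyadic subcubes of $[-2,2]^d$ whose diameter lies in $(\delta/2,\delta]$. The unit ball has volume at most $(2\pi e/d)^{d/2}$. By comparing volumes, at most $(5(1+4/\delta))^d\le(40/\delta)^d$ of these cubes meet $B(0,2)$.

Label each $I_j$ by the cube containing $z_j$. Since the points of a cube are consecutive, the label changes at fewer than $\min\{M,(40/\delta)^d\}$ points of $[0,1)$. A dyadic interval meeting both $I_j$ and $I_{j'}$, with $\|z_j-z_{j'}\|>\delta$, contains such a point in its interior. Each dyadic interval contributes mass $2^{-l}$ to $K^l$. With $M_l=\min(2^l,M)$, we therefore have
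$$\sum_{j,j'}K^l_{jj'}\|z_j-z_{j'}\|^2\le2^{-l}\int_0^42\delta\min\{M_l,(40/\delta)^d\}\,d\delta.$$
For $d\ge3$, splitting at $\delta=40M_l^{-1/d}$ bounds the integral by $4800\,M_l^{1-2/d}$. For $d\le2$, replacing the exponent $d$ by $2$ bounds it by a constant times $1+\ln M\lesssim L$. ∎
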